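# NO CHOICE OF STEP SIZES FULLY ACCELERATES THE CQ ALGORITHM FOR THE SPLIT FEASIBILITY PROBLEM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**KEYWORDS**

Split feasibility problem; Hilbert spaces; Inertial method; Self-adaptive step size; Lower bound

**ABSTRACT**

Inertial terms and self-adaptive step sizes are the two usual ways of speeding up the CQ algorithm for the split feasibility problem. We prove that, in the worst case, step sizes cannot do the work of inertia. There are a very small absolute constant $\delta>0$ and a single consistent problem in an infinite-dimensional Hilbert space on which the residual after $k$ iterations is at least a constant times $k^{-1+\delta}$, for every sequence of real step sizes. Nesterov's inertial method has residual $O(k^{-1})$. For every sufficiently large condition number $\kappa$, we also construct a problem on which all step size sequences need at least $\kappa^{1/2+\delta}\log(1/\epsilon)$ iterations to reach relative error $\epsilon$. The problems are fixed before the steps are chosen, so the bounds cover adaptive, randomized and negative step sizes. For a fixed number of iterations, the error and residual bounds hold up to a factor of two for polyhedral problems in finite dimensions. In particular, no step size rule gives gradient descent Nesterov's worst-case rate on smooth convex functions.

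## 1. Introduction

Consider real Hilbert spaces $H_1$ and $H_2$, nonempty closed convex sets $C_1\subseteq H_1$ and $C_2\subseteq H_2$, and a bounded linear operator $F:H_1\to H_2$. The split feasibility problem of Censor and Elfving [1] is

$$\text{Find } x^*\in C_1 \text{ with } Fx^*\in C_2. \tag{SFP}$$

We write $\Gamma$ for its solution set and call $\operatorname{dist}(Fx,C_2)$ the residual of $x\in C_1$.

The basic method is the CQ algorithm of Byrne [2]:

$$x^{k+1}=P_{C_1}\big(x^k-\gamma_kF^*(I-P_{C_2})Fx^k\big). \tag{CQ}$$

It is the projected gradient method for $f(x)=\frac12\operatorname{dist}^2(Fx,C_2)$. Byrne used a constant step in $(0,2/\|F\|^2)$. López et al. [3] removed the need to know $\|F\|$ by taking

$$\gamma_k=\rho_k\frac{f(x^k)}{\|\nabla f(x^k)\|^2},\qquad \rho_k\in(0,4). \tag{1}$$

Many later methods apply such a step at an extrapolated point $x^k+\theta_k(x^k-x^{k-1})$. Nguyen and Tran [4] used one inertial term. Tran and Nguyen [5] combined two inertial terms with relaxed self-adaptive steps and reported faster image restoration. Since both devices act at once, such experiments leave a basic question open: is inertia needed, or could a good enough step size rule replace it?

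With suitable inertia the residual is $O(1/k)$, and a problem with condition number $\kappa$ is solved in $O(\sqrt\kappa)$ iterations up to a logarithmic factor [6], [7]. Step sizes alone also achieve a great deal. Young [8] obtained the order $\sqrt\kappa$ for quadratic functions, and Altschuler and Parrilo [9] obtained it with random steps for separable functions. For general smooth convex functions, their silver schedules [10], [11] give the orders $\kappa^{1/\tau}$ and $f(x^k)-\min f=O(k^{-\tau})$, where $\tau=\log_2(1+\sqrt2)$.

In the other direction, Ma and Chen [12] showed that steps prescribed in advance cannot reach Nesterov's rate. Their bound was improved in [13], [14], and Jeong and Hong [15] showed that the silver rate is sharp. In these results the hard function is chosen after the schedule. Adaptive and randomized rules are explicitly excluded in [12], and the effect of random steps on nonseparable functions is left open in [9]. Thus these bounds do not cover (1), line searches, or any other rule that looks at the problem.

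In this article we reverse the order of the quantifiers. We construct one problem, with $C_1=H_1$ and $C_2$ a convex cone, on which every real step size sequence is slower than Nesterov's method by a power of $k$ (Theorem 3.1). The problem is infinite-dimensional, and Theorem 3.2 gives a finite-dimensional version for each fixed number of iterations. To our knowledge, this is the first such separation that holds for all step size rules. The gain in the exponent is very small, and we do not determine its best value.

The proof uses three known ideas: new orthogonal directions as in Nemirovski and Yudin [16], convex interpolation of prescribed gradients [17], and logarithmic potentials of iteration polynomials [18]. The new ingredient is a block that acts like a quadratic with two close eigenvalues, but rebalances its two components whenever an inverse step size falls between them.

## 2. Preliminaries

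We collect the facts needed in Section 3. The metric projection onto a nonempty closed convex subset $C$ of a real Hilbert space $H$ is denoted by $P_C$, and the polar of a cone $K$ by $K^\circ$. Unmarked logarithms are natural.

**Lemma 2.1** (see [19])**.** A point $p\in C$ equals $P_Cx$ if and only if $\langle x-p,y-p\rangle\le0$ for all $y\in C$. The function $\frac12\operatorname{dist}^2(\cdot,C)$ is convex, and its gradient $I-P_C$ is nonexpansive. For a closed convex cone $K$, we have $I-P_K=P_{K^\circ}$.

**Lemma 2.2** (see [6], [7], [20])**.** Let $f:H\to\mathbb R$ be convex, with a nonexpansive gradient and a minimizer $x^*$. Then

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2,\quad\forall x,y\in H. \tag{2}$$

Consider the inertial method

$$w^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=w^k-\nabla f(w^k),\qquad x^{-1}=x^0. \tag{3}$$

There is a sequence $\{\theta_k\}$, independent of $f$, for which $f(x^k)-f(x^*)\le2\|x^0-x^*\|^2/(k+1)^2$. If $f$ is $\frac1\kappa$-strongly convex and $\theta_k=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, then $\|x^k-x^*\|^2\le2\kappa e^{-k/\sqrt\kappa}\|x^0-x^*\|^2$.

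**Lemma 2.3.** Let $D\subseteq H$, $G:D\to H$ and $s:D\to\mathbb R$ satisfy

$$\langle G(u),v-G(v)\rangle\le s(u)s(v),\quad\forall u,v\in D, \tag{4}$$

with equality when $u=v$. Let $K\subseteq H\times\mathbb R$ be the closed convex cone generated by the points $(v-G(v),s(v))$, $v\in D$. Then $(I-P_K)(u,0)=(G(u),-s(u))$ for all $u\in D$.

*Proof.* By (4), the vector $(G(u),-s(u))$ belongs to $K^\circ$. It is orthogonal to $(u-G(u),s(u))\in K$, and the two vectors add up to $(u,0)$. Now apply Lemma 2.1. ∎

**Lemma 2.4.** If $Y''\ge L^{-2}$ on an open interval, where $L>0$, then the set $\{|Y|<c\}$ has length at most $4L\sqrt c$.

*Proof.* The interval splits into at most two parts on which $Y$ is monotone. On each part, $|Y(t)-Y(t')|\ge(t-t')^2/(2L^2)$. Hence each part contributes at most $2L\sqrt c$. ∎

**Lemma 2.5.** For $a\in(\frac12,1)$, let $\sigma_a$ be the probability measure on $(1,\infty)$ with density $\frac{\sin\pi a}{\pi}\lambda^{-1}(\lambda-1)^{-a}$. Put $V(\gamma)=\int\log|1-\gamma\lambda|\,d\sigma_a(\lambda)$ and $t_a=\pi|\cot\pi a|$. Then

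$$V(\gamma)\ge-t_a\min\{\gamma,1\}^a\ \text{ for }\gamma\ge0,\qquad V(\gamma)\ge\log3\ \text{ for }\gamma\ge4.$$

*Proof.* The variable $s=1/\lambda$ has the beta density $\frac{\sin\pi a}{\pi}s^{a-1}(1-s)^{-a}$, whose $n$-th moment is $a(a+1)\cdots(a+n-1)/n!$. By the binomial series and analytic continuation,

$$\int\frac{d\sigma_a(\lambda)}{\gamma-1/\lambda}=\frac1\gamma\Big(1-\frac1\gamma\Big)^{-a},\quad\gamma\in\mathbb C\setminus[0,1].$$

The real part is the horizontal derivative of $V$. The beta density lies in $L^p$ for some $p>1$, so $V$ is continuous on $\mathbb C$, and $V(0)=0$. Integrating along horizontal segments and letting them approach the real axis, we obtain for $0\le\gamma\le1$

$$V(\gamma)=\cos(\pi a)\,\gamma^a\int_0^1t^{a-1}(1-\gamma t)^{-a}\,dt\ge-t_a\gamma^a.$$

Finally, $V$ is increasing on $[1,\infty)$, and $|1-\gamma\lambda|\ge3$ when $\gamma\ge4$ and $\lambda\ge1$. ∎

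## 3. Main results

### 3.1. Algorithm and lower bounds

All problems in this section have $C_1=H_1$. We fix the following absolute constants, in the order listed.

**Assumption 3.1.**

- **(C1)** $c_0=1/576$, $g=\log\cosh c_0$, and $M\ge64/g$ is an integer.
- **(C2)** $B=2\cdot10^7M^2$.
- **(C3)** $q=2^{1/P}$, where $P$ is a positive integer with $q^3-1\le1/(8B)$, and $w=(q-1)/100$.
- **(C4)** $a\in(\frac12,\frac23]$ satisfies $t_a\le gw/64$, and $\delta=\frac12(a-\frac12)$.

Condition (C4) can be met because $t_a\to0$ as $a\to\frac12$. We study the following scheme.

**Algorithm 3.1. Initialization.** Take the given point $x^0\in H_1$ and set $k:=0$.

**Step 1.** Choose any $\gamma_k\in\mathbb R$.

**Step 2.** Compute $x^{k+1}=x^k-\gamma_kF^*(I-P_{C_2})Fx^k$. Increase $k$ by one and return to Step 1.

**Remark 3.1.** Step 1 may use random numbers, the whole history, and complete knowledge of $F$, $C_2$ and $\Gamma$. The work done in this step is not counted.

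We first construct the space of one block. Let $\mathcal T$ be the set of finite sequences of integers, including the empty sequence $\varnothing$. Its elements are called nodes. Let $E$ be the $\ell^2$ space over the finite subsets of $\mathcal T$. For a finitely supported map $\alpha:\mathcal T\to\mathbb R$, let $e(\alpha)\in E$ be the vector whose coordinate at a subset $A$ is

$$\prod_{n\in A}\sin\alpha_n\prod_{n\notin A}\cos\alpha_n.$$

Thus $E$ is a tensor product of planes, one for each node, and $e(\alpha)$ is the product of the vectors $(\cos\alpha_n,\sin\alpha_n)$. In particular,

$$\langle e(\alpha),e(\beta)\rangle=\prod_{n\in\mathcal T}\cos(\alpha_n-\beta_n). \tag{5}$$

For $j\in\mathbb Z$, put $T(j)=\operatorname{sgn}(j)\max\{|j|-3,0\}$. Let $r_\varnothing=\pi/4$, and let $r_n=\arctan e^{T(j)}$ if the last entry of $n$ is $j$. Define the angle

$$\varphi_n(\alpha)=\alpha_n+r_n\in\mathbb R/\pi\mathbb Z.$$

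We call the angles $0$ and $\pi/2$ the *axes*. Let $S_n:E\to E$ reflect the plane of the node $n$ in the line of angle $-r_n$, and leave the other factors unchanged. It is a self-adjoint isometry. The components of $e(\alpha)$ in its eigenspaces for $+1$ and $-1$ have norms $|\cos\varphi_n(\alpha)|$ and $|\sin\varphi_n(\alpha)|$.

For $j\in\mathbb Z$ and $l\in\{0,\dots,M-1\}$, define the *shell*

$$J(j,l)=\Big\{\varphi:\ \tan\varphi<0,\ \ j+\tfrac{l+1}M\le\log|\tan\varphi|\le j+1+\tfrac lM\Big\}.$$

For fixed $l$, consecutive shells are separated by open *gaps* of length $1/M$ in the coordinate $y=\log|\tan\varphi|$. Gaps belonging to different values of $l$ are disjoint. On $J(j,l)$ we have $y\in[j,j+2]$, and therefore

$$|T(j)-y|\le5,\qquad|T(j)|\le\max\{|y|-1,0\}. \tag{6}$$

Fix a sequence $o=(o_0,o_1,\dots)$ in $\{0,\dots,M-1\}$. We say that $\alpha$ has *type* $n=(j_1,\dots,j_m)$ if:

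- $\alpha$ vanishes outside the nodes $(j_1,\dots,j_i)$, $0\le i\le m$;
- $\varphi_{(j_1,\dots,j_i)}(\alpha)\in J(j_{i+1},o_i)$ for $0\le i<m$;
- $\varphi_n(\alpha)\in[0,\pi/2]$.

Let $D_o$ be the set of all real multiples of the vectors $e(\alpha)$ for which $\alpha$ has a type. For such a multiple $u$ of type $n$, put $Zu=S_nu$.

**Lemma 3.1.** The map $Z$ is well defined on $D_o$, and all unit vectors $u,v\in D_o$ satisfy

$$\|Zu-Zv\|\le B\|u-v\|,\qquad|\langle Zu,v\rangle-\langle u,Zv\rangle|\le B\|u-v\|^2. \tag{7}$$

*Proof.* Let $u=\pm e(\alpha)$ and $v=\pm e(\beta)$ have types $n$ and $n'$, and put $d=\|u-v\|$. We prove (7) for $S_nu$ and $S_{n'}v$. The case $d=0$ then shows that $Z$ is well defined.

If $n=n'$, then (7) holds because $S_n$ is a self-adjoint isometry. If $d>1/(3000M)$, it holds because both left sides are at most $2$. So assume that $n\ne n'$ and $d\le1/(3000M)$. By (5), for every node $z$,

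$$d^2\ge2-2|\cos(\alpha_z-\beta_z)|\ge\sin^2(\alpha_z-\beta_z).$$

Hence

$$\operatorname{dist}(\alpha_z-\beta_z,\pi\mathbb Z)\le2d,\quad\forall z\in\mathcal T. \tag{8}$$

Let $n_0$ be the longest common prefix of $n$ and $n'$, and consider the angles $\varphi_{n_0}(\alpha)$ and $\varphi_{n_0}(\beta)$. Either one lies in $[0,\pi/2]$ and the other in a shell, or they lie in two different shells with the same $l$. The shortest arc joining them has length at most $2d$, and it contains an axis or a whole gap.

Suppose that it contains a gap. Since $|d\varphi/dy|=\frac12|\sin2\varphi|$, some point of the gap satisfies $|\sin2\varphi|\le4Md$. That point is within $\pi Md$ of an axis. In both cases, the two angles are within $6Md$ of one axis, which we call $\varphi^*$.

We claim that $\varphi_n(\alpha)$ is within $2000Md$ of $\varphi^*$. Let $n_0,n_1,\dots,n_h=n$ be the successive prefixes of $n$, starting from $n_0$. The case $h=0$ is settled. Suppose that $i<h$ and that $\varphi_{n_i}(\alpha)$ is within $6Md$ of $\varphi^*$.

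Apply the first inequality in (6) to the tangent if $\varphi^*=0$, and to the cotangent otherwise. It shows that $r_{n_{i+1}}$ is within $e^5\tan(6Md)\le1800Md$ of $\varphi^*$. The node $n_{i+1}$ is not a prefix of $n'$, so $\beta_{n_{i+1}}=0$. By (8), $\varphi_{n_{i+1}}(\alpha)$ is within $2d$ of $r_{n_{i+1}}$, and thus within $2000Md$ of $\varphi^*$.

If $i+1<h$, this angle lies in a shell, whereas $r_{n_{i+1}}\in(0,\pi/2)$. It is therefore within $2d$ of an axis. That axis is $\varphi^*$, because $2000Md<\pi/4$. This restores the induction hypothesis and proves the claim. The same argument applies to $\varphi_{n'}(\beta)$.

Let $\chi=1$ if $\varphi^*=0$ and $\chi=-1$ otherwise. Then

$$S_nu=\chi u+\xi,\qquad S_{n'}v=\chi v+\xi',\qquad\|\xi\|,\|\xi'\|\le4000Md.$$

This gives the first inequality in (7). Since the reflections preserve norms, $|\langle\xi,u\rangle|=\frac12\|\xi\|^2$ and $|\langle\xi',v\rangle|=\frac12\|\xi'\|^2$. Consequently,

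$$|\langle S_nu,v\rangle-\langle u,S_{n'}v\rangle|=|\langle\xi,v\rangle-\langle\xi',u\rangle|\le d(\|\xi\|+\|\xi'\|)+\tfrac12(\|\xi\|^2+\|\xi'\|^2)\le Bd^2.\qquad∎$$

We now turn $Z$ into a gradient. Let $0\le\varepsilon\le1/(8B)$, and define on $D_o$

$$G(u)=\tfrac12u+\varepsilon Zu,\qquad s(u)=\sqrt{\tfrac14-\varepsilon^2}\,\|u\|.$$

For unit vectors $u,v\in D_o$, Lemma 3.1 and $\|Zu\|=\|Zv\|=1$ give

$$\langle G(u),v-G(v)\rangle-s(u)s(v)=-\tfrac18\|u-v\|^2+\tfrac\varepsilon2\big(\langle Zu,v\rangle-\langle u,Zv\rangle\big)+\tfrac{\varepsilon^2}2\|Zu-Zv\|^2\le0,$$

with equality for $u=v$. By homogeneity, Lemma 2.3 applies on $D_o$. Denote the resulting cone by $K_{\varepsilon,o}$.

For a pair $0<\lambda_1\le\lambda_2\le q^3\lambda_1$, put $\bar\lambda=\frac{\lambda_1+\lambda_2}2$ and $\varepsilon=\frac{\lambda_2-\lambda_1}{\lambda_2+\lambda_1}$. By (C3), $\varepsilon\le1/(8B)$. The *block* with parameter $\omega=(\lambda_1,\lambda_2,o)$ is the convex function

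$$f_\omega(u)=\frac{\bar\lambda}4\|u\|^2+\frac{\bar\lambda}2\operatorname{dist}^2\big((u,0),K_{\varepsilon,o}\big),\quad u\in E.$$

By Lemmas 2.1 and 2.3,

$$\nabla f_\omega(u)=\bar\lambda(I+\varepsilon S_n)u\quad\text{whenever }u\in D_o\text{ has type }n. \tag{9}$$

Fix real numbers $\gamma_0,\dots,\gamma_{N-1}$ and put $p(\lambda)=\prod_{k<N}(1-\gamma_k\lambda)$. Suppose that $p(\lambda_1)p(\lambda_2)\ne0$. An index $k$ is a *crossing* if $\gamma_k\ne0$ and $\lambda_1<1/\gamma_k<\lambda_2$. For a crossing $k$, let $k^-$ be the previous crossing, or $-1$ if there is none, and put

$$Y_k=\sum_{k^-<l\le k}\log\Big|\frac{1-\gamma_l\lambda_1}{1-\gamma_l\lambda_2}\Big|.$$

Let $m$ be the number of crossings and $m'$ the number of those with $|Y_k|\ge c_0$. Neither number depends on $o$.

**Lemma 3.2.** Let $o_0,o_1,\dots$ be independent and uniform on $\{0,\dots,M-1\}$. Let $u^0=e(0)$ and $u^{k+1}=u^k-\gamma_k\nabla f_\omega(u^k)$. If $p(\lambda_1)p(\lambda_2)\ne0$, then

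$$\log\mathbb E_o\|u^N\|^2\ge\log|p(\lambda_1)|+\log|p(\lambda_2)|+\frac g2m'-\frac2Mm. \tag{10}$$

*Proof.* Let $u$ be a nonzero multiple of $e(\alpha)$ of type $n$, with $\varphi_n(\alpha)$ not an axis. Let $u_\pm$ be its components in the eigenspaces of $S_n$ for $\pm1$. Put

$$y=\log|\tan\varphi_n(\alpha)|,\qquad\Psi=2\|u_+\|\|u_-\|=\frac{\|u\|^2}{\cosh y}.$$

Initially $n=\varnothing$, $y=0$ and $\Psi=1$.

By (9), step $k$ changes only the tensor factor of the node $n$. It multiplies $u_+$ by $1-\gamma_k\lambda_2$ and $u_-$ by $1-\gamma_k\lambda_1$. Thus $\Psi$ is multiplied by $|1-\gamma_k\lambda_1||1-\gamma_k\lambda_2|$, and $\tan\varphi_n$ is multiplied by $(1-\gamma_k\lambda_1)/(1-\gamma_k\lambda_2)$. If $k$ is not a crossing, this quotient is positive and the type remains $n$.

If $k$ is a crossing, the tangent becomes negative. Let $i$ be the length of $n$. The new angle depends on $o$ only through $o_0,\dots,o_{i-1}$, and it lies in a gap for at most one value of $o_i$. So, with conditional probability at least $1-1/M$, it lies in a shell $J(j,o_i)$.

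In that case the new vector has type $(n,j)$, because $\varphi_{(n,j)}=r_{(n,j)}\in(0,\pi/2)$. Passing to this type leaves the vector unchanged, but replaces $y$ by $T(j)$. By (6), it multiplies $\Psi$ by

$$\frac{\cosh y}{\cosh T(j)}\ge\cosh\big(\min\{|y|,1\}\big)\ge1.$$

Call the crossing *productive* if $|y|\ge c_0$ here. The factor is then at least $e^g$.

All $m$ crossings land in shells with probability at least $(1-1/M)^m\ge e^{-2m/M}$. On this event, consider a crossing $k$ with $|Y_k|\ge c_0$. If $y=0$ just before step $k^-+1$, then $k$ is productive. Otherwise $k^-$ is a crossing at which $T(j)\ne0$, and (6) shows that $k^-$ is productive. Hence at least $m'/2$ crossings are productive, and

$$\|u^N\|^2\ge\Psi\ge|p(\lambda_1)p(\lambda_2)|\,e^{gm'/2}.$$

Taking expectations gives (10). ∎

For $i\in\mathbb Z$, let $I_i=[q^i,q^{i+1})$, and let $\nu_i$ be the uniform probability measure on $I_{i-1}\times I_{i+1}$. Let $N_i$ be the number of indices $k<N$ with $\gamma_k\ne0$ and $1/\gamma_k\in I_i$.

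**Lemma 3.3.** For every $i\in\mathbb Z$,

$$\int m\,d\nu_i\le N_{i-1}+N_i+N_{i+1},\qquad\int m'\,d\nu_i\ge\tfrac12N_i.$$

*Proof.* The first inequality follows from the definition of a crossing. For the second, fix $k$ with $1/\gamma_k\in I_i$ and fix $\lambda_1\in I_{i-1}$ with $p(\lambda_1)\ne0$. Then $k$ is a crossing for every $\lambda_2\in I_{i+1}$.

The index $k^-$ is a nondecreasing step function of $\lambda_2$. Let $\Delta$ be the interior of a maximal interval on which it is constant. No number $1/\gamma_l$ with $k^-<l\le k$ lies in $\Delta$, and on $\Delta$

$$\frac{\partial^2Y_k}{\partial\lambda_2^2}=\sum_{k^-<l\le k,\ \gamma_l\ne0}\frac1{(\lambda_2-1/\gamma_l)^2}.$$

If $\Delta$ is not the last interval, its right endpoint equals $1/\gamma_l$ for some $l$ with $k^-<l<k$. The sum is then at least $|\Delta|^{-2}$. On the last interval, the term $l=k$ is at least $(2|I_{i+1}|)^{-2}$.

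By Lemma 2.4, the set of $\lambda_2$ with $|Y_k|<c_0$ has length at most

$$4\sqrt{c_0}\,\big(|I_{i+1}|+2|I_{i+1}|\big)=\tfrac12|I_{i+1}|.$$

Integrating over $\lambda_1$ and summing over $k$ completes the proof. ∎

**Proposition 3.1.** There is an absolute constant $C$ with the following property. For every sufficiently large power $R$ of $2$, there are separable Hilbert spaces $H_1,H_2$, an operator $F$ with $\|F\|^2\le3R/2$, a closed convex cone $C_2$ and a unit vector $x^0$ such that $f$ is $\frac12$-strongly convex, $\Gamma=\{0\}$, and every run of Algorithm 3.1 satisfies

$$\|x^N\|\ge\exp(-CNR^{-a}\log R),\quad\forall N\ge0. \tag{11}$$

*Proof.* Below, $C$ denotes absolute constants that may change from line to line.

*Weights of the blocks.* Let $\sigma$ be the sum of $\sigma_a$ and its image under $\lambda\mapsto16\lambda$. It has mass $2$. Its density is at least $\frac14\lambda^{-1-a}$ on $(1,\infty)$ and at most $4\lambda^{-1-a}$ on $[32,\infty)$. By Lemma 2.5 and (C4),

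$$\int\log|1-\gamma\lambda|\,d\sigma=V(\gamma)+V(16\gamma)\ge\begin{cases}-8t_a\gamma^a\ge-\frac18gw\gamma^a,&0\le\gamma\le\frac14,\\[2pt]\log3-t_a\ge\frac12,&\gamma>\frac14.\end{cases} \tag{12}$$

Define the integers $i_0,i_1$ by $q^{i_0}=4$ and $q^{i_1+2}=R$. Put $w_i=wq^{-ai}$ for $i_0\le i\le i_1$, and $w_i=0$ otherwise. The sum of the two marginals of $\sum_iw_i\nu_i$ is supported in $[2,R]$. Its density at $\lambda\in I_j$ is

$$\frac{w_{j-1}+w_{j+1}}{|I_j|}\le\frac{12w}{q-1}\lambda^{-1-a}<\frac14\lambda^{-1-a}.$$

Subtracting it from $\sigma|_{[1,R]}$ therefore leaves a nonzero, absolutely continuous positive measure $\sigma'$. Let $\nu$ be the sum of $\sum_iw_i\nu_i$ and the image of $\frac12\sigma'$ under $\lambda\mapsto(\lambda,\lambda)$. The two marginals of $\nu$ add up to $\sigma|_{[1,R]}$. For large $R$, its total mass $|\nu|$ lies in $[\frac12,1]$.

*The problem.* Let $\Omega$ be the probability space of parameters $\omega=(\lambda_1,\lambda_2,o)$, where the pair has law $\nu/|\nu|$ and $o$ is independent of it and distributed as in Lemma 3.2. Put

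$$H_1=L^2(\Omega;E),\qquad H_2=H_1\times L^2(\Omega;E\times\mathbb R),\qquad x^0(\omega)=e(0),$$

$$Fx=\Big(\sqrt{\bar\lambda/2}\,x,\ \sqrt{\bar\lambda}\,(x,0)\Big),\qquad C_2=\{0\}\times\{z:\ z(\omega)\in K_{\varepsilon,o}\text{ a.e.}\}.$$

Each cone $K_{\varepsilon,o}$ is already generated by the vectors $\pm e(\alpha)$ in $D_o$ whose angles along their type have rational $\log|\tan\varphi|$, through the formula in Lemma 2.3. These come from one countable list, and membership of each in $D_o$ depends on finitely many entries of $o$. Hence $P_{K_{\varepsilon,o}}$ depends measurably on $\omega$, and $P_{C_2}$ acts pointwise. It follows that

$$f(x)=\mathbb E\,f_\omega(x(\omega)),\qquad\nabla f(x)(\omega)=\nabla f_\omega(x(\omega)).$$

Since $1\le\bar\lambda\le R$, we have $\|F\|^2\le3R/2$, the function $f$ is $\frac12$-strongly convex, and $\Gamma=\{0\}$. None of these data depends on the steps or on $N$.

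*The estimate.* Now fix $N$ and the steps. We have $p(\lambda_1)p(\lambda_2)\ne0$ almost everywhere, and $m=m'=0$ when $\lambda_1=\lambda_2$. Jensen's inequality and Lemmas 3.2 and 3.3 give

$$|\nu|\log\|x^N\|^2\ge\int_1^R\log|p|\,d\sigma+\sum_iw_i\Big[\frac g4N_i-\frac2M(N_{i-1}+N_i+N_{i+1})\Big]=\sum_{k<N}\big[W(\gamma_k)+b(\gamma_k)\big].$$

Here $W(\gamma)=\int_1^R\log|1-\gamma\lambda|\,d\sigma$, while $b(\gamma)=0$ for $\gamma\le0$ and

$$b(\gamma)=\frac g4w_j-\frac2M(w_{j-1}+w_j+w_{j+1})\quad\text{for }1/\gamma\in I_j.$$

It suffices to prove that

$$W(\gamma)+b(\gamma)\ge-CR^{-a}\log R,\quad\forall\gamma\in\mathbb R. \tag{13}$$

If $\gamma\le0$ or $\gamma\ge4$, then $W(\gamma)\ge0$ and $b(\gamma)=0$. For $0<\gamma<4$,

$$W(\gamma)\ge V(\gamma)+V(16\gamma)-\int_R^\infty\log(1+4\lambda)\,d\sigma\ge V(\gamma)+V(16\gamma)-CR^{-a}\log R.$$

Three cases remain.

- If $\frac14<\gamma<4$, then $b(\gamma)\ge-2w/M\ge-\frac12$. The second line of (12) compensates for this.
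- If $4\le1/\gamma<R/q$, then $1/\gamma\in I_j$ with $i_0\le j\le i_1$. By (C1), $b(\gamma)\ge(g/4-8/M)w_j\ge\frac18gw\gamma^a$. This compensates for the first line of (12).
- If $1/\gamma\ge R/q$, then $\gamma^a$ and $|b(\gamma)|$ are both at most $CR^{-a}$.

This proves (13), and hence (11). ∎

**Theorem 3.1.** *There are absolute constants $\delta,c,\kappa_0>0$ for which the following statements hold. In both, $H_1$ and $H_2$ are separable and infinite-dimensional, $C_1=H_1$, $C_2$ is a closed convex cone, $\|F\|\le1$, and $\Gamma=\{0\}$.*

*(i) For every $\kappa\ge\kappa_0$, there are a problem (SFP) with $\frac1\kappa$-strongly convex $f$ and a unit vector $x^0$ such that, for every real sequence $\{\gamma_k\}$, Algorithm 3.1 satisfies*

$$\|x^k\|\ge\exp\big(-k\,\kappa^{-1/2-\delta}\big),\quad\forall k\ge0. \tag{14}$$

*(ii) There are a single problem (SFP) and a point $x^0$ with $\|x^0\|\le1$ such that, for every real sequence $\{\gamma_k\}$, Algorithm 3.1 satisfies*

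$$\operatorname{dist}(Fx^k,C_2)\ge c\,(k+1)^{-1+\delta},\quad\forall k\ge0. \tag{15}$$

*Proof.* (i) Choose a power $R$ of $2$ with $\kappa/6<R\le\kappa/3$. Take the problem of Proposition 3.1 and divide $F$ by $\sqrt{3R/2}$. Since $C_2$ is a cone, this divides $f$ by $3R/2$, which only rescales the arbitrary steps. The new function is $\frac1{3R}$-strongly convex. As $a=\frac12+2\delta$, we have $CR^{-a}\log R\le\kappa^{-1/2-\delta}$ for large $\kappa$. This gives (14).

(ii) Fix $j_0\ge2$ with $2^{j_0}\ge\kappa_0$. Take the Hilbert direct sum of the problems in (i) for $\kappa_j=2^j$, $j\ge j_0$, and multiply the $j$-th starting vector by $1/j$. Then $\|x^0\|\le1$. The iteration is positively homogeneous and acts separately on the summands. By strong convexity and (14),

$$\operatorname{dist}(Fx^k,C_2)\ge\frac1{j\sqrt{\kappa_j}}\exp\big(-k\,\kappa_j^{-1/2-\delta}\big),\quad\forall j\ge j_0.$$

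Choose the least $j\ge j_0$ with $\kappa_j^{1/2+\delta}\ge k$. The right side is then at least a positive absolute constant times

$$\frac{(k+1)^{-1/(1+2\delta)}}{\log(k+2)}.$$

Since $1/(1+2\delta)<1-\delta$, we obtain (15). ∎

**Theorem 3.2.** *Fix an integer $N\ge1$. Both parts of Theorem 3.1 hold with finite-dimensional $H_1,H_2$ and a polyhedral cone $C_2$, provided that (14) and (15) are required only for $k\le N$ and their right sides are halved. The problem and its dimension may depend on $N$, but not on the steps.*

*Proof.* In either problem of Theorem 3.1, we can write $F=(F_1,F_2)$ and $C_2=\{0\}\times K$, with $F_1$ injective. In part (i), $F_1^*F_1\ge I/\kappa$.

Choose a dense sequence $\{z_i\}$ in $K^\circ$ and put

$$K_n=\{z:\langle z_i,z\rangle\le0,\ i\le n\}.$$

The cones $K_n^\circ$ increase and their union is dense in $K^\circ$, so $P_{K_n^\circ}\to P_{K^\circ}$ pointwise. Choose also increasing finite-dimensional subspaces $X_n\ni x^0$ whose union is dense in $H_1$.

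Restrict $F$ to $X_n$ and use the target space $F_1X_n\times(F_2X_n+\operatorname{span}\{z_1,\dots,z_n\})$. Intersect $\{0\}\times K_n$ with this space. We obtain a finite-dimensional polyhedral problem whose only solution is $0$. It has the required strong convexity in part (i), and its gradient is the restriction to $X_n$ of

$$G_n(x)=P_{X_n}\big(F_1^*F_1x+F_2^*P_{K_n^\circ}F_2x\big).$$

The maps $G_n$ are nonexpansive and converge pointwise to $\nabla f$. Hence they converge uniformly on compact sets. In the same way, the residual functions converge uniformly on compact sets.

To handle unbounded steps, write $\gamma_k=\tan\psi_k$ and consider

$$v^0=x^0,\qquad v^{k+1}=(\cos\psi_k)v^k-(\sin\psi_k)\nabla f(v^k),\qquad\psi_k\in[-\tfrac\pi2,\tfrac\pi2].$$

For finite steps, positive homogeneity gives $v^k=x^k\prod_{l<k}\cos\psi_l$. The set $\mathcal V$ of all possible $v^k$ with $k\le N$ is compact.

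This set does not contain $0$. Indeed, on a block with $\lambda_1=\lambda_2$ and rescaled eigenvalue $\lambda$, formula (9) gives

$$v^k(\omega)=e(0)\prod_{l<k}(\cos\psi_l-\lambda\sin\psi_l).$$

The product is a nonzero polynomial in $\lambda$, and $\sigma'$ is a nonzero absolutely continuous measure. Thus both the norm and the residual have positive minima on $\mathcal V$.

Define $v_n^k$ by the same recursion with $G_n$ in place of $\nabla f$. Then

$$\|v_n^{k+1}-v^{k+1}\|\le2\|v_n^k-v^k\|+\sup_{\mathcal V}\|G_n-\nabla f\|.$$

So $v_n^k\to v^k$ uniformly in the angles and in $k\le N$. For large $n$, the norm and the residual of $v_n^k$ in the new problem are at least half those of $v^k$ in the original problem. Dividing by $\prod_{l<k}\cos\psi_l$ completes the proof. ∎

### 3.2. Application to self-adaptive and extrapolated methods

We now compare the lower bounds with the inertial method (3). When $C_1=H_1$, each of the following is a special case of Algorithm 3.1:

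- the CQ algorithm with the steps (1), for any deterministic or random choice of $\rho_k$;
- the method of [5] with its inertial and anchoring coefficients set to zero, for any relaxation parameters;
- gradient descent on $f$ with exact or backtracking line search, Barzilai–Borwein steps, silver steps, or random steps.

Theorem 3.1 holds for every realization of the steps, so it also holds in expectation.

On the problem in part (i), each of these methods needs at least $\kappa^{1/2+\delta}\log(1/\epsilon)$ iterations to reach $\|x^k\|\le\epsilon$, where $0<\epsilon<1$. By Lemma 2.2, method (3) needs at most $\lceil\sqrt\kappa\log(2\kappa/\epsilon^2)\rceil$. In particular, the full acceleration by random steps proved for separable functions in [9] does not extend to all smooth strongly convex functions on Hilbert spaces. Table 1 summarizes the comparison.

**Table 1.** *Bounds after $k$ iterations on the two problems of Theorem 3.1*

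| Method | Error in part (i) | Residual in part (ii) |
|---|---|---|
| (CQ) with any real steps | $\ge\exp(-k/\kappa^{1/2+\delta})$ | $\ge c(k+1)^{-1+\delta}$ |
| Inertial method (3) | $\le\sqrt{2\kappa}\,\exp(-k/(2\sqrt\kappa))$ | $\le2(k+1)^{-1}$ |

The same obstruction occurs for extrapolated alternating projections.

**Corollary 3.1.** *There are a separable Hilbert space, a hyperplane $L$ and a closed convex cone $K$ with $L\cap K=\{0\}$, and a point $x^0\in L$ with $\|x^0\|\le1$, such that for every real sequence $\{\gamma_k\}$ the iteration*

$$x^{k+1}=x^k+\gamma_k(P_LP_Kx^k-x^k)$$

*satisfies $\operatorname{dist}(x^k,K)\ge c(k+1)^{-1+\delta}$ for all $k\ge0$.*

*Proof.* Take $f$ from Theorem 3.1(ii). It is positively homogeneous of degree two, so $\langle\nabla f(u),u\rangle=2f(u)$. By (2) with $y=0$, the number

$$s(u)=\big(2f(u)-\|\nabla f(u)\|^2\big)^{1/2}$$

is well defined. Inequality (2) can now be written as

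$$\langle\nabla f(u),v-\nabla f(v)\rangle\le\tfrac12\big(s(u)^2+s(v)^2\big).$$

Replace $(u,v)$ by $(tu,v/t)$ and take the infimum over $t>0$. This gives (4) for $G=\nabla f$ and $D=H_1$, with equality when $u=v$.

Let $K$ be the cone from Lemma 2.3, and identify $H_1$ with $L=H_1\times\{0\}$. On $L$ we have $P_LP_K=I-\nabla f$ and $\operatorname{dist}^2(\cdot,K)=2f$. The assertion follows from (15). ∎

## 4. Conclusion

We have constructed split feasibility problems on which the CQ algorithm misses the accelerated rate by a fixed power, whatever real step sizes it uses. The problems are infinite-dimensional when all iterations are considered, and can be taken polyhedral and finite-dimensional for a fixed number of iterations. In the worst case, suitably chosen inertia therefore gives an improvement that no self-adaptive or randomized step size rule can reproduce.

The constants were chosen to keep the proof short, and they give only $\delta\approx10^{-35}$. The optimal exponent remains open. The examples use specially constructed cones, so they do not settle the case of box constraints with a single target point. The bounds also do not cover iterations with anchoring, extragradient steps or safeguarded inertia.
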